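# Well-conditioned preconditional curvilinear paths via nested random pivots for quasi-definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Preconditional curvilinear paths are formed from a factorization $EBE^{\mathrm T}=LDL^{\mathrm T}$ with $1\times1$ and $2\times2$ pivots. Under Bunch–Parlett pivoting, $L^{-1}$ can be exponentially large. We ask whether another choice of pivots avoids this. We prove that $\|L\|,\|L^{-1}\|\leqslant n^2$ can be achieved for every symmetric matrix of order $n$ with a positive semidefinite diagonal block and a complementary negative semidefinite one, whatever its condition number. This covers all KKT matrices with a positive semidefinite Hessian. The same bound holds for a symmetrically permuted block $LDU$ factorization of any real matrix with positive semidefinite symmetric part. For nonsingular matrices in these classes, a randomized algorithm attains $2n^2$ with probability at least $1/2$ in $\mathrm O(n^5)$ exact arithmetic operations. The main tool is a coupling theorem: for a multiaffine Hurwitz stable polynomial with nonnegative coefficients, the random sets given by its nonzero homogeneous parts of degrees $l$ and $l+2$ can be nested. For arbitrary symmetric matrices we obtain the weaker bound $n^{\mathrm O(\log n)}$.

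*MSC:* 65F05; 65K05; 90C30; 60E15

*Keywords:* Curvilinear paths; Factorization; Preconditioner; Quasi-definite matrix; Stable polynomial

## 1. Introduction

We are concerned with the matrix factorizations used in solving

$$\min f(x)\quad\text{s.t.}\quad c(x)=0. \tag{1.1}$$

Zhu [23] globalizes a family of secant methods for (1.1) by searching along scaled versions of the optimal path and the modified gradient path of Bulteau and Vial [6]. The scaling comes from the Bunch–Parlett factorization [8] of the exact or approximate Hessian $B\in\mathbb R^{n\times n}$,

$$EBE^{\mathrm T}=LDL^{\mathrm T}. \tag{1.2}$$

Here $E$ is a permutation matrix, $L$ is unit lower triangular, and $D$ is block diagonal with blocks of order at most two. It is noted in [23, (2.3)] that, in the spectral norm,

$$\|L\|\leqslant\bar c_1,\qquad \|L^{-1}\|\leqslant\bar c_2, \tag{1.3}$$

with constants independent of the iteration.

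The constant $\bar c_2$ is exponential in $n$, as examples of Kahan's type [17] show. The paths suffer accordingly. Even for positive definite $B$, both may obtain only an exponentially small fraction of the model decrease available in the unit ball (Example 6.1). This raises a question: *is the exponential constant caused by the pivot rule, or is it inherent in the form (1.2)?*

We call a symmetric matrix *weakly quasi-definite* if a symmetric permutation brings it to the form

$$\begin{pmatrix}H&A\\A^{\mathrm T}&-H'\end{pmatrix},\qquad H,\ H'\ \text{positive semidefinite}. \tag{1.4}$$

Either diagonal block may be empty, and $A$ is arbitrary. The class contains the positive definite secant matrices, the KKT matrices built from them, and the Hessians of convex–concave and bilinear models. For this class we prove that the pivot rule is the cause: some choice of pivots gives (1.3) with $\bar c_1=\bar c_2=n^2$. We deduce this from a result on *accretive* matrices, that is, real matrices $C$ with $x^{\mathrm T}Cx\geqslant0$ for all $x$. For arbitrary symmetric matrices we also remove the exponential, but we prove only $n^{\mathrm O(\log n)}$.

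Vanderbei [22] showed that every pivot order can be carried out when $H$ and $H'$ are positive definite. The stability bounds of Gill, Saunders and Shinnerl [11], which build on Golub and Van Loan [12], depend on the size of $A$ relative to these blocks and deteriorate as they become singular. Maximum-volume methods produce one submatrix with bounded multipliers; see Gu and Eisenstat [13] and, for symmetric and quasi-definite matrices, [19,20]. Our question requires a whole nested sequence of such submatrices. For $LU$ factorization with free row interchanges, Shah and Urschel [21] showed that some order has polynomial growth and that finding the best order is NP-hard. Such interchanges destroy the symmetry needed in (1.2). We know of no published subexponential bound for (1.3) that holds uniformly on the class (1.4).

We choose index sets with probabilities proportional to determinants, as in volume sampling (see [3]). For positive definite matrices, and for row selection from nested column spaces, sets of consecutive sizes can be nested by theorems of Borcea, Brändén and Liggett [4] and of Lyons [18]. Polynomial bounds in those two cases follow from their theorems, and we claim no novelty there. Those theorems rest on negative dependence. For (1.4), negative dependence fails, and so does the nesting of consecutive sizes (Example 6.2).

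What remains is Hurwitz stability of the generating polynomial. It is known to restrict the support [5] and to give rapid mixing of local Markov chains [1]. We prove that it also allows sizes $l$ and $l+2$ to be nested, using a constructive form of the induction of Feder and Mihail [10]. We then apply this to *two copies* of the matrix. Each step adds two indices in total, so the first copy receives a $2\times2$ pivot, a $1\times1$ pivot, or nothing. An inequality for the square of a Hurwitz polynomial shows that the resulting multipliers are small on average.

Section 2 relates the paths to $L$, and $L$ to principal minors. Section 3 states the algorithms, and Section 4 contains the main theorems. Arbitrary symmetric matrices are treated in Section 5, and examples are given in Section 6.

## 2. Preconditional curvilinear paths and pivot chains

### 2.1. Properties of the paths

Let $\psi(w)=\phi^{\mathrm T}w+\frac12w^{\mathrm T}Bw$ with $\phi\ne0$. Given (1.2), put $R=L^{\mathrm T}E$, $\tilde w=Rw$ and $\tilde\phi=R^{-\mathrm T}\phi$. Then

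$$\psi(w)=\tilde\phi^{\mathrm T}\tilde w+\tfrac12\tilde w^{\mathrm T}D\tilde w.$$

The *preconditional optimal path* consists of minimizers of $\psi$ subject to $\|Rw\|\leqslant r$, for $r\geqslant0$. The *preconditional modified gradient path* follows the solution of $\tilde w'=-\tilde\phi-D\tilde w$, $\tilde w(0)=0$. If that solution ends at a saddle point, the path continues along a direction of negative curvature. Both paths leave the origin in the direction $d=-R^{-1}\tilde\phi$.

The following standard estimates show what a bound on $\kappa=\|L\|\,\|L^{-1}\|$ provides.

**Lemma 2.1.** (i) *We have $-\phi^{\mathrm T}d\geqslant\kappa^{-1}\|\phi\|\,\|d\|$.*

(ii) *For every $\Delta>0$, the preconditional optimal path contains a point $w$ with $\|w\|\leqslant\Delta$ and $\psi(w)\leqslant\kappa^{-2}\min_{\|v\|\leqslant\Delta}\psi(v)$.*

(iii) *The ordered eigenvalues satisfy $\lambda_i(B)=\theta_i\lambda_i(D)$ with $\|L^{-1}\|^{-2}\leqslant\theta_i\leqslant\|L\|^2$.*

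**Proof.** Part (i) follows from $-\phi^{\mathrm T}d=\|\tilde\phi\|^2$, $\|\phi\|\leqslant\|L\|\|\tilde\phi\|$ and $\|d\|\leqslant\|L^{-1}\|\|\tilde\phi\|$.

For (ii), let $v$ minimize $\psi$ in the ball of radius $\Delta$. Comparison with $-v$ gives $\phi^{\mathrm T}v\leqslant0$, so $\psi(v/\kappa)\leqslant\kappa^{-2}\psi(v)$. The ellipsoid $\|Rw\|\leqslant\Delta/\|L^{-1}\|$ lies in the ball and contains $v/\kappa$, which proves (ii).

Part (iii) is Ostrowski's theorem [16, Theorem 4.5.9]. □

### 2.2. Pivot chains

Let $C$ be a real nonsingular matrix of order $n$. For $S\subseteq[n]=\{1,\dots,n\}$, let $\bar S$ be the complement and $C_S$ the principal submatrix. Empty matrices have determinant one and norm zero. If $C_S$ is nonsingular, set

$$X_S=C_{\bar SS}C_S^{-1},\qquad Y_S=C_S^{-1}C_{S\bar S},\qquad C/C_S=C_{\bar S}-X_SC_{S\bar S}.$$

A *pivot chain* is a sequence $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_r=[n]$ in which each step adds at most two indices and every $C_{S_k}$ is nonsingular. Block elimination on the nonempty increments gives

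$$ECE^{\mathrm T}=LDU. \tag{2.1}$$

Here $D$ is block diagonal with blocks of order at most two, and $L$ and $U^{\mathrm T}$ are lower triangular with identity diagonal blocks. These factors are unique for given $E$ and given block sizes. Hence $U=L^{\mathrm T}$ if $C$ is symmetric or skew-symmetric. With $\|\cdot\|_F$ the Frobenius norm, define

$$\Xi=1+\sum_{k=1}^{r-1}\max\{\|X_{S_k}\|_F,\|Y_{S_k}\|_F\}. \tag{2.2}$$

**Lemma 2.2.** *Each of $L$, $L^{-1}$, $U$, $U^{-1}$ has norm at most $\Xi$. Moreover, $\|C/C_{S_k}\|\leqslant\Xi\|C\|$ for all $k$.*

**Proof.** Discard repeated sets, which can only decrease $\Xi$, and partition $L$ after $S_k$. Up to the order of rows and columns,

$$X_{S_k}=L_{21}L_{11}^{-1},\qquad (L^{-1})_{21}=-L_{22}^{-1}X_{S_k}.$$

So the last block column of $L_{21}$ is a submatrix of $X_{S_k}$, and the first block row of $(L^{-1})_{21}$ is a submatrix of $-X_{S_k}$. As $k$ varies, these pieces make up $L-I$ and $L^{-1}-I$, respectively. The triangle inequality gives the bounds for $L^{\pm1}$, and transposition gives those for $U^{\pm1}$. The last assertion follows from the definition of $C/C_S$. □

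### 2.3. Multipliers and principal minors

The relation $y=Cx$ is equivalent to

$$\begin{pmatrix}x_S\\y_{\bar S}\end{pmatrix}=G\begin{pmatrix}y_S\\x_{\bar S}\end{pmatrix},\qquad G=\begin{pmatrix}C_S^{-1}&-Y_S\\X_S&C/C_S\end{pmatrix}. \tag{2.3}$$

Write $\omega(S)=\det C_S$. Tucker's classical formula for this principal pivot transform is $\det G_T=\omega(S\triangle T)/\omega(S)$, where $\triangle$ denotes symmetric difference. For $i\in S$ and $j\notin S$ it gives

$$G_{ii}=\frac{\omega(S-i)}{\omega(S)},\quad G_{jj}=\frac{\omega(S+j)}{\omega(S)},\quad G_{ii}G_{jj}-G_{ij}G_{ji}=\frac{\omega(S-i+j)}{\omega(S)}. \tag{2.4}$$

Let $\alpha_-(S)$, $\alpha_+(S)$ and $\alpha_0(S)$ be the sums of these three ratios over $i\in S$, over $j\notin S$, and over all such pairs, respectively.

**Lemma 2.3.** *If $C$ is accretive and $C_S$ is nonsingular, then*

$$\max\{\|X_S\|_F,\|Y_S\|_F\}\leqslant\sqrt{\alpha_0(S)}+\sqrt{\alpha_-(S)\alpha_+(S)}. \tag{2.5}$$

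**Proof.** The two vectors in (2.3) have inner product $x^{\mathrm T}Cx\geqslant0$, so $G$ is accretive. Write $G_{ij}=s+a$ and $G_{ji}=s-a$. Then $s^2\leqslant G_{ii}G_{jj}$, and therefore

$$\det G_{\{i,j\}}=G_{ii}G_{jj}-s^2+a^2\geqslant a^2.$$

Thus both $|G_{ij}|$ and $|G_{ji}|$ are at most $(\det G_{\{i,j\}})^{1/2}+(G_{ii}G_{jj})^{1/2}$. The triangle inequality for the Frobenius norm gives (2.5). □

## 3. Algorithms

Let $\omega$ be any nonnegative weight on the subsets of $[N]$. When the sets of size $l$ have positive total weight, let $\mu_l$ be the probability distribution on them proportional to $\omega$. The first algorithm enlarges a set by two elements. It requires both $\mu_l$ and $\mu_{l+2}$ to be defined.

**Algorithm 1 (extension).**

*Initialization step.* A set $S$ with $|S|=l$ and $\omega(S)>0$ is given. Put $\mathcal I=\mathcal O=\emptyset$.

*Main step.*

1. Condition $\mu_l$ and $\mu_{l+2}$ on containing $\mathcal I$ and avoiding $\mathcal O$. Let $p_j$ and $q_j$ be the respective conditional probabilities of containing $j$.
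2. Put $\mathcal J=\{j:0<q_j<1\}$. If $\mathcal J=\emptyset$, return $T=\{j:q_j=1\}$.
3. If $p_j=q_j$ for some $j\in\mathcal J$, select the least such $j$. Otherwise select $j\in\mathcal J$ at random with probability
$$\gamma_j=\gamma\,\frac{q_j(1-q_j)}{q_j-p_j}, \tag{3.1}$$
where $\gamma$ normalizes the sum to one.
4. Add $j$ to $\mathcal I$ if $j\in S$, and to $\mathcal O$ otherwise. Go to step 1.

Lemma 4.2 will show that the numbers (3.1) are positive. The second algorithm chooses the pivots.

**Algorithm 2 (pivot selection).**

*Initialization step.* A nonsingular accretive matrix $C$ of order $n$ is given. Form $\hat C=C\oplus C$, give each $T\subseteq[2n]$ the weight $\det\hat C_T$, and put $T_0=\emptyset$.

*Main step.*

1. For $k=1,\dots,n$, obtain $T_k$ from $T_{k-1}$ by Algorithm 1.
2. Return the sets $S_k=T_k\cap[n]$, $0\leqslant k\leqslant n$.

**Remark 1.** For a nonsingular weakly quasi-definite $B$, take $C=JB$. Here $J$ is diagonal, with entries $1$ on the first block of (1.4) and $-1$ on the second. The symmetric part of $C$ is $H\oplus H'$ up to a permutation, so $C$ is accretive. The matrices $X_S$ and $Y_S$ for $B$ and for $C$ differ only in the signs of rows and columns. Hence $B$ and $C$ have the same pivot chains, with the same values of $\Xi$.

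**Remark 2.** Algorithm 1 starts with $\mathcal I=\mathcal O=\emptyset$ at every call. The next pivot is thus chosen using the original matrix, rather than only the current Schur complement.

## 4. Analysis of the algorithms

A real polynomial is called *Hurwitz* if it does not vanish when all its variables have positive real part. We first make the following assumption.

**Assumption A1.** The weight $\omega$ is nonnegative, and $\Omega(z)=\sum_{S\subseteq[N]}\omega(S)\prod_{j\in S}z_j$ is Hurwitz.

We use a theorem of Asner [2]. If $h(x)=\sum_{j=0}^sh_jx^j$ has positive coefficients and all its zeros lie in the open left half-plane, then all minors of the Hurwitz matrix $(h_{2j-i})_{i,j=1}^s$ are nonnegative. Coefficients outside the range are taken to be zero. The contiguous minors of order two give

$$h_{a-1}h_{a+2}\leqslant h_ah_{a+1}\qquad\text{for all integers }a. \tag{4.1}$$

Applying this to $h(x+\varepsilon)$ and letting $\varepsilon\downarrow0$ shows that (4.1) holds for every univariate Hurwitz polynomial with nonnegative coefficients.

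The next closure properties are standard (cf. [9]).

**Lemma 4.1.** *Let $g$ be a real multiaffine Hurwitz polynomial. Then $g|_{z_j=0}$, $\partial g/\partial z_j$, and the even and odd parts of $g$ are each Hurwitz or identically zero.*

**Proof.** The first two are the limits of $g|_{z_j=\varepsilon}$ and $\varepsilon g|_{z_j=1/\varepsilon}$ as $\varepsilon\downarrow0$. Hurwitz's theorem on limits of nonvanishing holomorphic functions applies.

Now let all coordinates of $z$ have positive real part. The polynomial $\zeta\mapsto g(\mathrm i\operatorname{Im}z+\zeta\operatorname{Re}z)$ has no zero with $\operatorname{Re}\zeta>0$. Its modulus at $-1$ is therefore at most its modulus at $1$. Since $g$ is real, this says $|g(-z)|\leqslant|g(z)|$. By the maximum principle, $g(-z)/g(z)$ is constant if it takes either value $\pm1$. Hence each of $g(z)\pm g(-z)$ is Hurwitz or zero. □

**Lemma 4.2.** *Under Assumption A1, let $\mathcal I$ and $\mathcal O$ be disjoint sets for which both conditional distributions in step 1 of Algorithm 1 exist. Then $p_j\leqslant q_j$ for every $j$.*

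**Proof.** Put $\mathcal F=[N]\setminus(\mathcal I\cup\mathcal O)$ and $a=l-|\mathcal I|$. For $j\notin\mathcal F$ we have $p_j=q_j$, so let $j\in\mathcal F$. By Lemma 4.1, the nonzero polynomial

$$\sum_{Q\subseteq\mathcal F,\ |Q|\equiv a\ (\mathrm{mod}\ 2)}\omega(\mathcal I\cup Q)\prod_{i\in Q}z_i$$

is Hurwitz. Set $z_j=1$ and all other variables equal to $x$. This gives a univariate Hurwitz polyn$h$ with nonnegative coefficients.

For $b\equiv a\pmod2$, the coefficient $h_b$ is the total weight of the $b$-sets $Q$ avoiding $j$, and $h_{b-1}$ is that of the $b$-sets containing $j$. Consequently

$$p_j=\frac{h_{a-1}}{h_{a-1}+h_a},\qquad q_j=\frac{h_{a+1}}{h_{a+1}+h_{a+2}},$$

and $p_j\leqslant q_j$ is exactly (4.1). □

We can now state the coupling theorem.

**Theorem 4.3.** *Suppose that Assumption A1 holds and that $\mu_l$ and $\mu_{l+2}$ are defined. Then Algorithm 1 makes at most $N$ selections and returns a set $T\supset S$ with $|T|=l+2$ and $\omega(T)>0$. If $S$ has distribution $\mu_l$, then $T$ has distribution $\mu_{l+2}$.*

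**Proof.** Denote the two conditional distributions at a given stage by $\mu$ and $\nu$. The first exists because $S$ satisfies all the conditions imposed. The second continues to exist because every selected index has $0<q_j<1$. No index is selected twice, so the algorithm stops. At that point $\nu$ is concentrated on $T$. If $j\in S$, then $q_j\geqslant p_j>0$, so $j\in T$.

We prove the following claim by induction on the number of indices outside $\mathcal I\cup\mathcal O$: if the algorithm is run from $(\mathcal I,\mathcal O)$ with input distributed as $\mu$, then its output is distributed as $\nu$. This is clear if $\mathcal J=\emptyset$.

Otherwise, the selection of $j$ is independent of the input. By the induction hypothesis, the output distribution given $j$ is

$$p_j\,\nu(\,\cdot\mid j\in T)+(1-p_j)\,\nu(\,\cdot\mid j\notin T).$$

Let $\chi_j$ be the indicator of $j\in T$. The density of this distribution with respect to $\nu$ is

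$$\frac{p_j\chi_j}{q_j}+\frac{(1-p_j)(1-\chi_j)}{1-q_j}=1-\frac{q_j-p_j}{q_j(1-q_j)}(\chi_j-q_j). \tag{4.2}$$

If $p_j=q_j$, this equals one. If (3.1) is used, the average of (4.2) over $j$ is

$$1-\gamma\sum_{j\in\mathcal J}(\chi_j-q_j).$$

On the support of $\nu$ we have $\chi_j=q_j$ for $j\notin\mathcal J$, and $\sum_{j=1}^N\chi_j=l+2=\sum_{j=1}^Nq_j$. So the average again equals one, and the induction is complete. □

To bound the last term of (2.5), we need a log-concavity inequality. It can fail for a Hurwitz polynomial, but it holds at the even coefficients of the square.

**Lemma 4.4.** *Let $W(x)=\sum_jW_jx^j$ be a Hurwitz polynomial of degree $n$ with nonnegative coefficients, and write $W(x)^2=\sum_l\hat W_lx^l$. Then*

$$\hat W_{2k-1}\hat W_{2k+1}\leqslant\hat W_{2k}^2,\qquad1\leqslant k\leqslant n-1. \tag{4.3}$$

**Proof.** By passing to $W(x+\varepsilon)$, we may assume that $W_0,\dots,W_n>0$. Put $r_j=W_{j-1}/W_j$ for $1\leqslant j\leqslant n$. Put $r_j=0$ for $j\leqslant0$ and $r_j=\infty$ for $j>n$. By (4.1), $r_j\leqslant r_{j+2}$ for all $j$.

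For each even $j$, consider the closed interval in $[0,\infty]$ whose endpoints are $r_j$ and $r_{2k+1-j}$, in either order. As $j$ increases, the first of these numbers is nondecreasing and the second is nonincreasing. Hence no interval lies strictly to one side of another, and any two of them meet. There are only finitely many distinct intervals, so they have a common point $s$. One of them has endpoints $r_k$ and $r_{k+1}$, so $0<s<\infty$.

The coefficients of $(s-x)W(x)$ are $V_j=sW_j-W_{j-1}$. They satisfy $V_j\geqslant0$ if $r_j\leqslant s$, and $V_j\leqslant0$ if $r_j\geqslant s$. One of $j$ and $2k+1-j$ is always even, so the choice of $s$ gives $V_jV_{2k+1-j}\leqslant0$ for every $j$.

The sum of these products is the coefficient of $x^{2k+1}$ in $(s-x)^2W(x)^2$. Thus

$$s^2\hat W_{2k+1}-2s\hat W_{2k}+\hat W_{2k-1}\leqslant0,$$

and the arithmetic–geometric mean inequality yields (4.3). □

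We now turn to the pivots.

**Assumption A2.** The matrix $C\in\mathbb R^{n\times n}$ is nonsingular and accretive.

**Theorem 4.5.** *Under Assumption A2, Algorithm 2 returns a pivot chain with*

$$\mathbb E\,\Xi\leqslant n^2. \tag{4.4}$$

*In particular, with probability at least $1/2$, each of $L^{\pm1}$ and $U^{\pm1}$ has norm at most $2n^2$ and every Schur complement along the chain has norm at most $2n^2\|C\|$. The algorithm can be carried out with $\mathrm O(n^5)$ exact arithmetic operations and $\mathrm O(n^2)$ random selections.*

**Proof.** *The algorithm is well defined.* For $\varepsilon>0$, the determinant of $C_S+\varepsilon I$ never vanishes, and it is positive for large $\varepsilon$. Hence $\omega(S)=\det C_S\geqslant0$.

The generating polynomial of $\omega$ is $\det(I+ZC)$ with $Z=\operatorname{diag}(z)$. It is Hurwitz, because

$$\operatorname{Re}\,x^*(Z^{-1}+C)x>0$$

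for complex $x\ne0$ when all $\operatorname{Re}z_j>0$. The same argument applies to $\hat C$, so the weights in Algorithm 2 satisfy Assumption A1.

Let $W_j=\sum_{|S|=j}\omega(S)$, so that $W(x)=\det(I+xC)$. The $l$-subsets of $[2n]$ have total weight $\hat W_l$. By Lemma 4.1, the even polynomial $\sum_k\hat W_{2k}x^{2k}$ is Hurwitz, so its zeros are purely imaginary. It has constant term one and degree $2n$. It is therefore a product of $n$ factors $1+a_ix^2$ with $a_i>0$.

Thus $\hat W_{2k}>0$ for $0\leqslant k\leqslant n$. Theorem 4.3 now shows that $T_k$ has distribution $\mu_{2k}$ and that the $S_k$ form a pivot chain.

*The expected size of the multipliers.* Fix $1\leqslant k\leqslant n-1$. Summing over the second copy gives

$$\Pr(S_k=S)=\omega(S)W_{2k-|S|}/\hat W_{2k}. \tag{4.5}$$

In the next three sums, $S$ runs over the $j$-sets with $\omega(S)>0$. Counting how often each numerator in (2.4) can occur, we obtain

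$$\begin{aligned}
\sum\omega(S)\alpha_0(S)&\leqslant j(n-j)W_j,\\
\sum\omega(S)\alpha_-(S)&\leqslant(n-j+1)W_{j-1},\\
\sum\omega(S)\alpha_+(S)&\leqslant(j+1)W_{j+1}.
\end{aligned}$$

By symmetry, $\sum_iiW_iW_{l-i}=\frac l2\hat W_l$. Together with (4.5), this gives

$$\mathbb E\,\alpha_0(S_k)\leqslant\frac{n^2}4,\qquad
\mathbb E\,\alpha_-(S_k)\leqslant\Big(n-k+\frac12\Big)\frac{\hat W_{2k-1}}{\hat W_{2k}},\qquad
\mathbb E\,\alpha_+(S_k)\leqslant\Big(k+\frac12\Big)\frac{\hat W_{2k+1}}{\hat W_{2k}}.$$

By Lemma 2.3, the Cauchy–Schwarz inequality and Lemma 4.4,

$$\mathbb E\max\{\|X_{S_k}\|_F,\|Y_{S_k}\|_F\}\leqslant\frac n2+\sqrt{\Big(n-k+\frac12\Big)\Big(k+\frac12\Big)}\leqslant n+\frac12.$$

Hence $\mathbb E\,\Xi\leqslant1+(n-1)(n+\frac12)\leqslant n^2$. The probability statement follows from Markov's inequality and Lemma 2.2.

*The cost.* At a given stage of Algorithm 1, put $V=[2n]\setminus\mathcal O$. Let $K(x)$ be $\hat C_V$ with $x$ added to each diagonal entry indexed by $V\setminus\mathcal I$. Then

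$$\det K(x)=\sum_{\mathcal I\subseteq T\subseteq V}x^{|V|-|T|}\det\hat C_T,$$

which is positive for $x>0$. For $j\in V\setminus\mathcal I$, the $(j,j)$ cofactor is the corresponding sum with $j$ moved to $\mathcal O$. So $1-p_j$ and $1-q_j$ are ratios of coefficients of these polynomials.

Maintain $\det K(x)$ and $K(x)^{-1}$ at $x=1,\dots,2n+1$. Initializing them costs $\mathrm O(n^4)$. Each selection changes one diagonal entry or deletes one row and column, so all the updates together cost $\mathrm O(n^3)$ per selection. Interpolating the determinant and the diagonal cofactors also costs $\mathrm O(n^3)$. There are $n$ calls, each with at most $2n$ selections, which gives the stated total. □

Our main existence theorem does not require nonsingularity.

**Theorem 4.6.** (i) *Every accretive matrix of order $n$ has a factorization (2.1) in which $L$, $L^{-1}$, $U$ and $U^{-1}$ all have norm at most $n^2$.*

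(ii) *Every weakly quasi-definite matrix of order $n$ has a factorization (1.2) with*

$$\|L\|\leqslant n^2,\qquad\|L^{-1}\|\leqslant n^2.$$

**Proof.** For a nonsingular accretive matrix, (4.4) shows that some chain has $\Xi\leqslant n^2$. Lemma 2.2 and Remark 1 then give both statements in the nonsingular case.

In general, apply this to the nonsingular matrices $C+\varepsilon I$ or $B+\varepsilon J$. Along some sequence $\varepsilon\downarrow0$, the permutation and the block sizes are constant and the triangular factors converge. Their limits are unit triangular and satisfy the same bounds. The middle factors then converge to a matrix with the same block structure, whose blocks may be singular. □

Combining this with Lemma 2.1 gives the consequence for the paths.

**Corollary 4.7.** *If $B$ is weakly quasi-definite, there is a factorization (1.2) with the following properties for all $\phi\neq0$ and $\Delta>0$.*

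(i) *The cosine of the angle between $-\phi$ and the initial direction of either path is at least $n^{-4}$.*

(ii) *Within the ball of radius $\Delta$, the preconditional optimal path attains at least the fraction $n^{-8}$ of the optimal model decrease.*

(iii) *Each ordered eigenvalue of $D$ agrees with that of $B$ in sign and to within a factor $n^4$.*

## 5. Arbitrary symmetric matrices

The argument of Section 4 needs accretivity. For general symmetric matrices we instead bisect by maximum volume, in the spirit of [13,19]. The point to be proved is that a principal submatrix with bounded multipliers exists near the middle size.

We use three known properties of the Bunch–Parlett method; see [7,8] and [15, Chapter 11]. Let $\eta$ be the largest modulus of an entry of the current Schur complement.

- All multipliers have modulus at most $3$.
- The singular values of the current pivot block lie in $[\eta/3,2\eta]$.
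- The entries of all later Schur complements have modulus at most $\rho_n\eta$, where $1\leqslant\rho_n\leqslant n^{\mathrm O(\log n)}$.

**Lemma 5.1.** *There is an absolute constant $n_0$ with the following property. If $B$ is symmetric of order $n\geqslant n_0$ and all its principal minors are nonzero, then there is a set $S$ with $n/3\leqslant|S|\leqslant2n/3$ such that every entry of $X_S=B_{\bar SS}B_S^{-1}$ has modulus at most $\sqrt3$.*

**Proof.** Let $\beta_j=\max_{|S|=j}|\det B_S|$, and let $\Sigma_j$ be the product of the $j$ largest singular values of $B$. Then $\beta_j\leqslant\Sigma_j$, and $\log\Sigma_j$ is concave in $j$.

Take the Bunch–Parlett factorization, and choose $k$ at the end of a pivot block with $|k-n/2|\leqslant1$. Every singular value of a later pivot block is at most $6\rho_n$ times every singular value of an earlier one. The leading $k\times k$ part of $D$ has determinant of modulus at most $\beta_k$. So the product of the $k$ largest singular values of $D$ is at most $(6\rho_n)^k\beta_k$. Since $\|L\|\leqslant3n$, we obtain

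$$\log(\Sigma_k/\beta_k)\leqslant k\log(54n^2\rho_n)=\mathrm O(n\log^2n). \tag{5.1}$$

Put $r=\lfloor n/7\rfloor$, and suppose that $\beta_{j-1}\beta_{j+1}>2\beta_j^2$ whenever $|j-k|<r$. Multiplying these inequalities with exponents $r-|j-k|$ gives

$$2^{r^2}\beta_k^2<\beta_{k-r}\beta_{k+r}\leqslant\Sigma_k^2.$$

For large $n$ this contradicts (5.1). Hence some $j$ between $n/3$ and $2n/3$ satisfies $\beta_{j-1}\beta_{j+1}\leqslant2\beta_j^2$.

Let $S$ attain $\beta_j$. Since $Y_S=X_S^{\mathrm T}$, (2.4) gives, for $i\in S$ and $l\notin S$,

$$(X_S)_{li}^2=\det G_{\{i,l\}}-G_{ii}G_{ll}\leqslant1+\frac{\beta_{j-1}\beta_{j+1}}{\beta_j^2}\leqslant3.\qquad\square$$

**Theorem 5.2.** *There is an absolute constant $c_0$ such that every real symmetric matrix of order $n\geqslant2$ has a factorization (1.2) with $\|L\|,\|L^{-1}\|\leqslant n^{c_0\log n}$.*

**Proof.** By the limiting argument of Theorem 4.6, it suffices to treat matrices whose principal minors are all nonzero. This property passes to principal submatrices and Schur complements. We may take $n_0\geqslant8$. For $n<n_0$, the Bunch–Parlett method bounds both norms by a constant.

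For $n\geqslant n_0$, choose $S$ by Lemma 5.1. After a symmetric permutation,

$$B=F\,(B_S\oplus B/B_S)\,F^{\mathrm T},\qquad F=\begin{pmatrix}I&0\\X_S&I\end{pmatrix},\qquad\|F^{\pm1}\|\leqslant1+\frac{\sqrt3\,n}2\leqslant n.$$

Factor the two diagonal blocks recursively, obtaining triangular factors $L_1$ and $L_2$. Their permutations only reorder the rows and columns of $X_S$. After this reordering, $L=F(L_1\oplus L_2)$.

Each level of the recursion reduces the order to at most two thirds and multiplies the bounds by at most $n$. There are $\mathrm O(\log n)$ levels, which proves the theorem. □

We have not proved a polynomial bound for all symmetric matrices, and we leave that question open.

## 6. Examples

The examples below are exact. We report no numerical experiments, and we do not claim that Algorithm 2 is competitive in cost with the Bunch–Parlett method.

**Example 6.1.** Let every entry of $L$ below the diagonal be $-1/2$. Let $D=\operatorname{diag}(d_j)$ with $d_j=2^{1-j}$, and put $B=LDL^{\mathrm T}$. This is a positive definite matrix of Kahan's type [17].

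At stage $k$ of the elimination, the first diagonal entry is $d_k$. The one with index $k+s$, $s\geqslant1$, is $(\frac12+2^{-s-1})d_k<d_k$. So the Bunch–Parlett method returns these very factors, and

$$(L^{-1})_{n1}=\tfrac12(3/2)^{n-2}.$$

For $\phi=e_n$ we have $\tilde\phi=e_n$, so both paths lie on the ray $w=-tL^{-\mathrm T}e_n$, $t\geqslant0$. Within the unit ball they decrease $\psi$ by at most $2(2/3)^{n-2}$. The step $-e_n$ decreases it by at least $1/2$. Thus both paths attain at most the fraction $4(2/3)^{n-2}$ of the optimal decrease, whereas Corollary 4.7 guarantees $n^{-8}$ for the optimal path.

**Example 6.2.** Let

$$B=\begin{pmatrix}0&\varepsilon\\\varepsilon&0\end{pmatrix}\oplus(1),\qquad J=\operatorname{diag}(1,-1,1),\qquad\varepsilon>0.$$

The generating polynomial of $JB$ is $(1+\varepsilon^2z_1z_2)(1+z_3)$. Hence $\mu_1$ is concentrated on $\{3\}$ and $\mu_2$ on $\{1,2\}$. The step of two in Theorem 4.3 therefore cannot be replaced by a step of one. Also $W_1W_3/W_2^2=\varepsilon^{-2}$ is unbounded, so (4.3) has no analogue for a single copy of the matrix.

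**Example 6.3.** Let $B$ be the identity plus the matrix of all ones. The multipliers of the first pivot block are all $1/2$ or all $1/3$, according to its order. Every factorization (1.2) therefore has $\|L\|\geqslant\sqrt n/3$. Some power of $n$ is thus necessary in Theorem 4.6, though we do not claim that the exponent two is optimal.

**Example 6.4.** Real skew-symmetric matrices are accretive. So every nonsingular one has a factorization $ECE^{\mathrm T}=LDL^{\mathrm T}$ with skew-symmetric $2\times2$ blocks and $\|L^{\pm1}\|\leqslant n^2$.

Theorem 4.3 also applies to weights that are not determinants. In a finite graph, let $\omega(S)$ count the matchings that cover exactly the vertex set $S$. Its generating polynomial is Hurwitz by the Heilmann–Lieb theorem [14]. Hence, if a matching with $k+1$ edges exists, uniform matchings with $k$ and $k+1$ edges can be coupled so that the second covers every vertex covered by the first.
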